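\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Identifiability of generalized Ornstein--Uhlenbeck processes\\ with two unknown L\'evy drivers}
\author{Claude}
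\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary process $V_t=e^{-\xi_t}(V_0+\int_0^te^{\xi_{s-}}d\eta_s)$ sampled at a fixed step, and ask whether the sample determines the law of the bivariate L\'evy process $(\xi,\eta)$. Both components are unknown and may be dependent. Besides non-degeneracy, we assume only a finite positive mean of $\xi$ and a logarithmic moment of the additive noise. The law of $\xi$ is then always determined. Our main result is that the joint law is determined, at every sampling step, if $\xi$ has jumps of at most one sign and, in case it is a subordinator, has a positive drift or stable-like small jumps. In contrast, every compound Poisson $\xi$, and every $\xi$ whose L\'evy density is bounded away from zero in a neighbourhood of the origin, has a continuum of partners $\eta$ that the sample cannot distinguish. We also give an estimator that is strongly consistent, in the weak topology, whenever the joint law is determined.
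\end{abstract}

\tableofcontents

\section{Introduction}

For a bivariate L\'evy process $(\xi,\eta)$ and an independent random variable $V_0$, the generalized Ornstein--Uhlenbeck (GOU) process is
\begin{equation}\label{GOU}
V_t=e^{-\xi_t}\Bigl(V_0+\int_0^te^{\xi_{s-}}\,d\eta_s\Bigr).
\end{equation}
It solves the equation $dV_t=V_{t-}\,dU_t+dL_t$, where $U$ is the L\'evy process with stochastic exponential $e^{-\xi}$, and the additive noise is
\[
L_t=\eta_t+\sum_{s\le t}\bigl(e^{-(\xi_s-\xi_{s-})}-1\bigr)(\eta_s-\eta_{s-})-t\sigma_{\xi\eta}.
\]
Here $\sigma_{\xi\eta}$ is the covariance of the Gaussian parts. The passage from $(\xi,\eta)$ to $(\xi,L)$ is a bijection of the set of bivariate L\'evy processes, see \cite{BL}. The invariant law of $V$ is that of the exponential functional
\begin{equation}\label{I}
I_\infty=\lim_{t\to\infty}I_t,\qquad I_t=\int_0^te^{-\xi_{s-}}\,dL_s .
\end{equation}
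The model contains the L\'evy-driven Ornstein--Uhlenbeck processes, the COGARCH volatility \cite{KLM} and the window size processes of the TCP protocol \cite{GRZ}.

Suppose that the stationary process is observed at the times $0,\Delta,\dots,n\Delta$, with $\Delta>0$ fixed. The nonparametric methods that we know of treat one of the two drivers as deterministic. Jongbloed, van der Meulen and van der Vaart \cite{JMV} take $\xi_t=ct$. Belomestny and Panov \cite{BP13,BP15}, whose work is our starting point, take $\eta_t=t$ and estimate a subordinator $\xi$ with finite L\'evy measure from the Mellin transform of $I_\infty$. Behme and Lindner \cite{BL} show that the law of $I_\infty$ often determines one driver when the other is known and independent of it, and they explain why this breaks down under dependence.

When both drivers are unknown, one has to use the transition law, and this raises the problem of aliasing: different Markov processes can have the same transition law at time $\Delta$. This happens for finite chains \cite{Speakman} and for multivariate Gaussian models \cite{Phillips}. Reversibility excludes it \cite{HS}, but GOU processes with jumps are in general not reversible. We shall see that for GOU processes the question is whether a convolution semigroup on the affine group is determined by one of its members. For Gaussian semigroups this was proved by Barczy and Pap \cite{BaP} and Neuenschwander \cite{N13}. Moment methods for processes with jumps, such as that of \cite{N08} on nilpotent groups, need moments of all orders.

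Throughout, we assume that $0<\E\xi_1<\infty$, that $\E\log^+|L_1|<\infty$, and that $I_\infty$ is not constant. Under these assumptions we prove the following, for every $\Delta>0$.
\begin{enumerate}
\item The sample always determines the L\'evy triplet of $\xi$ (Theorem~\ref{thm1}).
\item Let $\xi$ have jumps of at most one sign. If $\xi$ is a subordinator, let its Laplace exponent be asymptotic to $cs^\alpha$ at infinity, with $c>0$ and $0<\alpha\le1$; this holds whenever the drift is positive. Then the sample determines the whole triplet of $(\xi,L)$ among all bivariate L\'evy processes (Theorem~\ref{main}). This is the main result. It puts no further condition on $L$ and none on the dependence between $\xi$ and $L$.
\item If $\xi$ is compound Poisson, or if its L\'evy measure dominates a multiple of Lebesgue measure on a neighbourhood of zero, then for suitable $L$ a continuum of triplets gives the same law of the sample (Theorem~\ref{alias}).
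\item One estimator is strongly consistent, in the weak topology, for the law of $\xi_1$ in all cases, and for the law of $(\xi_1,L_1)$ whenever the sample determines it (Theorem~\ref{cons}).
\end{enumerate}
For the usual families of processes $\xi$, the second and third results combine to a criterion (Corollary~\ref{cor}). In particular, a subordinator of the type studied in \cite{BP13}, with finite mean, allows every $L$ to be recovered if and only if its drift is positive. We do not decide the remaining cases, of which the driftless Gamma subordinator is the best known, and we do not study rates of convergence.

The idea behind the main result is as follows. The transition law determines the law of $I_\infty$ not only under the true measure, but also under Esscher transforms with respect to $\xi$. After a change of variable, the characteristic functions of these laws are eigenfunctions of a Feynman--Kac semigroup with a complex weight, and two models with the same sample share all of them. It remains to show that there are enough eigenfunctions to determine the semigroup. When $\xi$ is not monotone, one-sided jumps make the resolvent a rank one perturbation of a Volterra operator, and the eigenfunctions remove the rank one part. What is left is an entire function whose growth we can control. This argument borrows from Bertoin's analytic continuation of scale functions \cite{B97} and from Bennewitz's proof of the Borg--Marchenko theorem \cite{Ben}. For subordinators we follow the pattern of Keldysh's completeness theorem, see \cite{GK}.

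Section~\ref{s2} lists the assumptions and gives examples. Section~\ref{s3} introduces the eigenfunctions and the estimator. The results are stated and proved in Section~\ref{s4}, and four auxiliary lemmas are collected in the Appendix.

\section{Assumptions on the model}\label{s2}

\subsection{Drivers and stationarity}

A \emph{driver} is a bivariate L\'evy process $(\xi,L)$. We write $\nu(dy,db)$ for its L\'evy measure and $\nu_\xi$ for that of $\xi$. Let $G$ be the group of maps $x\mapsto ax+b$ with $a>0$, so that $(a,b)(a',b')=(aa',b+ab')$. Formula \eqref{GOU} reads $V_t=A_tV_0+B_t$, and we denote by $\mu_t$ the law of $(A_t,B_t)$ on $G$. By time reversal \cite[Lemma 3.1]{BLM},
\begin{equation}\label{rev}
(A_t,B_t)\eqd(e^{-\xi_t},I_t)\qquad\text{for each }t\ge0 .
\end{equation}
The process on the right has independent stationary increments in $G$, and $L_t=\int_0^te^{\xi_{s-}}dI_s$. Hence $(\mu_t)_{t\ge0}$ is a convolution semigroup, and it determines the law of the driver. For a law $\rho$ on $\R$, we write $\mu_t*\rho$ for the law of $V_t$ when $V_0\sim\rho$.

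The driver that generates the data is assumed to satisfy
\begin{description}
\item[(A1)] $0<\E\xi_1<\infty$ and $\E\log^+|L_1|<\infty$;
\item[(A2)] $I_\infty$ is not almost surely constant.
\end{description}
Under (A1) the limit in \eqref{I} exists almost surely \cite[Theorem 2]{EM}. Denote its law by $\pi$. By \eqref{rev}, $\mu_t*\rho\to\pi$ weakly as $t\to\infty$ for every $\rho$. Consequently,
\begin{equation}\label{uniq}
\text{for each $t>0$, the only law $\rho$ with $\mu_t*\rho=\rho$ is $\rho=\pi$.}
\end{equation}
We take $V_0\sim\pi$. Without (A2) the observations would be constant.

Objects attached to a second driver $(\xi',L')$ carry a prime. We call $(\xi,L)$ \emph{identifiable at step $\Delta$} if $(V'_{k\Delta})_{k\ge0}\eqd(V_{k\Delta})_{k\ge0}$ implies $(\xi',L')\eqd(\xi,L)$. Nothing is assumed about the second driver.

\subsection{Further assumptions on $\xi$}

Each of the following conditions will give identifiability:
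\begin{description}
\item[(B1)] $\xi$ has no positive jumps;
\item[(B2)] $\xi$ has no negative jumps and is not a subordinator;
\item[(B3)] $\xi$ is a subordinator whose Laplace exponent $\psi(s)=-\log\E e^{-s\xi_1}$ satisfies $\psi(s)\sim cs^\alpha$ as $s\to\infty$, for some $c>0$ and $\alpha\in(0,1]$.
\end{description}
Condition (B3) with $\alpha=1$ says exactly that the drift is positive. Each of the next two conditions will allow aliasing:
\begin{description}
\item[(C1)] $\xi$ is a compound Poisson process (without drift);
\item[(C2)] $\nu_\xi(dy)\ge c_0\,dy$ on $(-\eps,\eps)$ for some $c_0,\eps>0$.
\end{description}

\noindent\underline{\textbf{Example 1.}} Condition (B1) holds for a Brownian motion with drift, and for the process $\xi$ of the COGARCH volatility, which is a drift minus a subordinator. Condition (B3) holds for the inverse Gaussian subordinator and for tempered stable subordinators of index $\alpha\in(0,1)$.

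\smallskip
\noindent\underline{\textbf{Example 2.}} Condition (C1) holds in the TCP model, where $\xi$ is a multiple of a Poisson process. Condition (C2) holds for the Merton, two-sided Kou, variance gamma and normal inverse Gaussian processes.

\section{Estimation of the L\'evy triplet}\label{s3}

\subsection{Tilted exponential functionals}

To any driver we attach the complex kernels
\[
T_tf(x)=\int f(z)\,T_t(x,dz):=\E\bigl[\exp(\ii e^xI_t)\,f(x-\xi_t)\bigr],\qquad x\in\R .
\]
They form a semigroup, and $|T_t(x,\cdot)|$ is dominated by the law of $x-\xi_t$. The functions $T_tf$ with $f\in C_c(\R)$ give $\E[e^{\ii uB_t}\phi(A_t)]$ for all $u>0$ and $\phi\in C_c(0,\infty)$, and by conjugation for all $u<0$. So $T_t$ determines $\mu_t$, and $(T_t)_{t\ge0}$ determines the law of the driver.

Put $\Psi(\zeta)=\log\E e^{\zeta\xi_1}$. If $\Psi(\zeta)<\infty$, the Esscher density $e^{\zeta\xi_t-t\Psi(\zeta)}$ defines a new driver, with L\'evy measure $e^{\zeta y}\nu(dy,db)$ and with semigroup
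\begin{equation}\label{tilt}
\mu^\zeta_t(da,db)=e^{-t\Psi(\zeta)}a^{-\zeta}\mu_t(da,db).
\end{equation}
We call $\zeta$ \emph{admissible} if the new driver satisfies (A1). In that case let $\pi_\zeta$ be the law of its exponential functional, and set
\[
m_\zeta(x)=\int\exp(\ii e^xz)\,\pi_\zeta(dz),\qquad h_\zeta(x)=e^{-\zeta x}m_\zeta(x).
\]
The function $m_\zeta$ is continuous, $|m_\zeta|\le1$, and $m_\zeta(x)\to1$ as $x\to-\infty$. The triplet will be identified along the chain
\[
\text{law of }(V_0,V_\Delta)\ \longrightarrow\ \mu_\Delta\ \longrightarrow\ (h_\zeta)_\zeta\ \longrightarrow\ (T_t)_{t\ge0}.
\]
Conditions (B1)--(B3) are what makes the last step possible. Under (B2) we run the last two steps for the inverse maps $(A_t,B_t)^{-1}$.

\subsection{A minimum distance estimator}

Let $\Theta$ be the set of infinitely divisible laws on $\R^2$, with the weak topology. We regard $\vartheta\in\Theta$ as the law of $(\xi_1,L_1)$, and write $\mu_t[\vartheta]$ for the corresponding semigroup. Convergence in $\Theta$ is the usual convergence of L\'evy triplets \cite[Theorem 8.7]{Sato}. In particular, it implies convergence of $\int f\,d\nu$ for bounded continuous $f$ vanishing near zero. The following procedure is of the same kind as those of Beran and Millar \cite{BM} and Neumann and Rei\ss{} \cite{NR}.

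\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Estimation of the law of $(\xi_1,L_1)$}

\smallskip
\textbf{Data:} $V_0,V_\Delta,\dots,V_{n\Delta}$. Let $\gamma$ be the standard normal law on $\R^2$.
\begin{enumerate}
\item For $\vartheta\in\Theta$ put
\[
\varphi_\vartheta(x,u)=\int e^{\ii u(ax+b)}\mu_\Delta[\vartheta](da,db),\qquad
\pen(\vartheta)=\int(|y|+\log^+|b|)\,\vartheta(dy,db).
\]
\item Define the contrast $C_n(\vartheta)\ge0$ by
\[
C_n(\vartheta)^2=\int\Bigl|\frac1n\sum_{k=1}^ne^{\ii vV_{(k-1)\Delta}}\bigl(e^{\ii uV_{k\Delta}}-\varphi_\vartheta(V_{(k-1)\Delta},u)\bigr)\Bigr|^2\gamma(du,dv).
\]
\item Choose $\hat\vartheta_n$, measurably, so that it minimizes $C_n(\vartheta)+n^{-1/4}\pen(\vartheta)$ over $\Theta$ up to an error $n^{-1/4}$.
\end{enumerate}
\end{minipage}}
\end{center}

A measurable choice exists. Indeed, $C_n$ is continuous by Lemma~\ref{cont}, so one can search through a fixed sequence of laws for which the points $(\vartheta,\pen(\vartheta))$ are dense in the graph of $\pen$ over $\{\pen<\infty\}$.

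\section{Theoretical study}\label{s4}

\subsection{What the sample always determines}

\begin{thm}\label{thm1}
Let $(\xi,L)$ satisfy (A1) and (A2), let $(\xi',L')$ be any driver, and let $V_0'\sim\pi$. The following are equivalent:
\[
\text{\rm(i) }(V'_{k\Delta})_{k\ge0}\eqd(V_{k\Delta})_{k\ge0};\qquad
\text{\rm(ii) }(V_0',V'_\Delta)\eqd(V_0,V_\Delta);\qquad
\text{\rm(iii) }\mu'_\Delta=\mu_\Delta .
\]
They imply $\xi'\eqd\xi$.
\end{thm}

Step 3 below is familiar from random coefficient regression \cite{BM}, and step 4 is a version of the support theorem for perpetuities \cite[Section 2.5]{BDM}.

\begin{proof}
\textbf{1.} The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are clear. Also, (iii) gives $\xi'_\Delta\eqd\xi_\Delta$, hence $\xi'\eqd\xi$. Assume (ii), and let $(A,B)\sim\mu_\Delta$, $(A',B')\sim\mu'_\Delta$ and $S=\supp\pi$. The relation
\begin{equation}\label{proj}
Ax+B\eqd A'x+B'
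\end{equation}
holds for $\pi$-almost all $x$, and by continuity for all $x\in S$. The set $\Gamma=\{g\in G:gS\subset S\}$ is a closed semigroup. It carries $\mu_\Delta$ and $\mu_\Delta'$, since both leave $\pi$ invariant. By \eqref{uniq} and (A2), no point is fixed by all of $\Gamma$. Since $\E\log A<0$, some $g_0\in\Gamma$ has slope $a_0<1$. Its fixed point $x_0$ is an accumulation point of $S$, because $S$ contains the $g_0$-orbit of a point other than $x_0$.

\step{2.} Suppose that $S$ has a minimum $l$. Then $S$ has an accumulation point in $(l,\infty)$: if $x_0=l$, take its image under an element of $\Gamma$ that moves $l$. The variables $C=Al+B-l$ and $C'=A'l+B'-l$ are non-negative. For $q>0$, the functions $\E e^{-pA-qC}$ and $\E e^{-pA'-qC'}$ are holomorphic in $\Ree p>0$. By \eqref{proj} they agree at $p=q(x-l)$ for $x\in S$. So they coincide, and (iii) follows. The case where $S$ has a maximum is symmetric.

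\step{3.} Suppose that all slopes in $\Gamma$ are at most $1$. For real $u$, the functions $\E e^{\ii u(Ax+B)}$ and $\E e^{\ii u(A'x+B')}$ are then entire in $x$ and agree on $S$. Hence \eqref{proj} holds for all real $x$. The characteristic functions of $(A,B)$ and $(A',B')$ thus agree on a dense set, which gives (iii).

\step{4.} In the remaining case $S$ is unbounded in both directions, and some $g_1\in\Gamma$ has slope $a_1>1$. Let $x_1$ be its fixed point. We may assume $x_0\ne x_1$; otherwise replace $g_0$ by $gg_0^k$, where $g\in\Gamma$ moves $x_1$ and $k$ is large. By symmetry, let $d=x_0-x_1>0$. Choose integers $k_j,l_j\to\infty$ with $a_0^{k_j}a_1^{l_j}\to1$. Then
\[
g_0^{k_j}g_1^{l_j}(x)=x_0-a_0^{k_j}d+a_0^{k_j}a_1^{l_j}(x-x_1)\to x+d ,
\]
so $\Gamma$ contains the translation $g_2$ by $d$. Given $s\ge0$, choose integers $r_j\ge0$ with $r_ja_0^{k_j}d\to s$. Then $g_0^{k_j}g_2^{r_j}g_1^{l_j}$ tends to the translation by $d+s$. Hence $S+[d,\infty)\subset S$, so $S=\R$, and we conclude as in step 3.
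\end{proof}

\begin{lem}\label{eig}
Let two drivers satisfy $\mu'_\Delta=\mu_\Delta$, and let $\zeta$ be admissible for the first. Then
\[
T_th_\zeta=T'_th_\zeta=e^{t\Psi(\zeta)}h_\zeta\qquad\text{for all }t\ge0 .
\]
\end{lem}

\begin{proof}
Since $\xi'\eqd\xi$, both drivers can be tilted, and by \eqref{tilt} the tilted semigroups agree at time $\Delta$. So $(\mu')_t^\zeta$ commutes with $\mu_\Delta^\zeta$, and the law $(\mu')_t^\zeta*\pi_\zeta$ is invariant under $\mu^\zeta_\Delta$. By \eqref{uniq} it equals $\pi_\zeta$. In terms of characteristic functions at the point $e^x$, this says
\[
m_\zeta(x)=e^{-t\Psi(\zeta)}\,\E\bigl[e^{\zeta\xi'_t}\exp(\ii e^xI'_t)\,m_\zeta(x-\xi'_t)\bigr].
\]
Multiplying by $e^{-\zeta x}$ gives the claim for $T'_t$. The claim for $T_t$ is the case of two equal drivers.
\end{proof}

\subsection{Identifiability for one-sided jumps}

\begin{thm}\label{main}
Let $(\xi,L)$ satisfy (A1), (A2) and one of (B1), (B2), (B3). Then $(\xi,L)$ is identifiable at every step $\Delta>0$.
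\end{thm}

We derive the theorem from two propositions, neither of which needs (A1) or (A2).

\begin{prop}\label{neg}
Let $\xi$ have no positive jumps and not be non-increasing. Suppose that
\begin{equation}\label{logm}
\int_{|b|>1}e^{\zeta y}\log|b|\;\nu(dy,db)<\infty\qquad\text{for all }\zeta>0 .
\end{equation}
Then every driver with $\mu'_\Delta=\mu_\Delta$ has $\mu'_t=\mu_t$ for all $t$.
\end{prop}

\begin{proof}
Under $\E_x$ we write $X_s=x-\xi_s$ and $M_s=\exp(\ii e^xI_s)$, and we put $\tau_z=\inf\{s:X_s<z\}$. Terms with a factor $e^{-\lambda\tau_z}$ are zero on $\{\tau_z=\infty\}$.

We use the following standard facts \cite[Section VII.1]{B96}. The function $\Psi$ is finite and convex on $[0,\infty)$, and $c:=\lim_{\beta\to\infty}\Psi(\beta)/\beta\in(0,\infty]$. If $c<\infty$, then $cs-\xi_s$ is a driftless subordinator. For $\lambda>0$ the equation $\Psi=\lambda$ has a unique positive root $\Phi(\lambda)$. For $z\le x$ we have $X_{\tau_z}=z$ on $\{\tau_z<\infty\}$, and
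\begin{equation}\label{fp}
\E_xe^{-\lambda\tau_z}=e^{-\Phi(\lambda)(x-z)} .
\end{equation}
Since $0<\Psi'(\Phi(\lambda))<\infty$, condition \eqref{logm} makes every $\Phi(\lambda)$ admissible. In steps 1 and 2 we fix $\lambda>0$ and put $\zeta=\Phi(\lambda)$.

\step{1. The eigenfunctions have no zeros.} By Lemma~\ref{eig}, $e^{-\lambda s}M_sh_\zeta(X_s)$ is a martingale. Up to time $\tau_z$ its modulus is at most $e^{-\lambda s-\zeta z}$. Optional stopping gives
\begin{equation}\label{hit}
h_\zeta(x)=\E_x\bigl[e^{-\lambda\tau_z}M_{\tau_z}\bigr]\,h_\zeta(z),\qquad z\le x .
\end{equation}
Together with \eqref{fp}, this shows that $|m_\zeta|$ is non-increasing. If $m_\zeta$ had a zero, it would have a smallest one, $x$, and the expectation in \eqref{hit} would vanish for all $z<x$. But $\tau_z\downarrow0$ as $z\uparrow x$ by \eqref{fp}, so the expectation tends to $1$. Hence $m_\zeta$ has no zeros.

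\step{2. Decomposition of the resolvent.} Fix $Z\in\R$ and put $D=(-\infty,Z)$. Let $R_\lambda=\int_0^\infty e^{-\lambda s}T_s\,ds$. For Borel sets $E\subset D$ define
\begin{equation}\label{Q}
Q_\lambda(x,E)=\frac{h_\zeta(x)}{h_\zeta(Z)}\;\E_Z\int_0^{\tau_x}e^{-\lambda s}M_s\one_E(X_s)\,ds,\qquad x<Z,
\end{equation}
and $Q_\lambda(x,E)=0$ for $x\ge Z$. Then for every real $x$,
\begin{equation}\label{dec}
R_\lambda(x,\cdot)=\frac{h_\zeta(x)}{h_\zeta(Z)}\,R_\lambda(Z,\cdot)-Q_\lambda(x,\cdot)\qquad\text{on }D .
\end{equation}
For $x\ge Z$ this follows from \eqref{hit} and the strong Markov property at $\tau_Z$, since $X$ does not visit $D$ earlier. For $x<Z$, start from $Z$, apply the strong Markov property at $\tau_x$, and solve for $R_\lambda(x,\cdot)$.

Kernels act on measures from the right. For a measure $w$ and a kernel $Q$ put
\[
\|w\|_\beta=\int_De^{-\beta z}|w|(dz),\qquad \|Q\|_\beta=\sup_{x\in D}e^{\beta x}\|Q(x,\cdot)\|_\beta .
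\]
Then $\|wQ_\lambda\|_\beta\le\|w\|_\beta\|Q_\lambda\|_\beta$. If $\|w\|_\beta$ is finite for some $\beta$, it is finite for all smaller ones.

Let $\beta>\zeta$ and $x<Z$. Stop the martingale $e^{-\lambda s-\beta X_s}-(\Psi(\beta)-\lambda)\int_0^se^{-\lambda r-\beta X_r}dr$ at $\tau_x$, up to which time it is bounded. With \eqref{fp} we get
\begin{equation}\label{occ}
\E_Z\int_0^{\tau_x}e^{-\lambda s-\beta X_s}ds=\frac{e^{-\beta x-\zeta(Z-x)}-e^{-\beta Z}}{\Psi(\beta)-\lambda}.
\end{equation}
With $K_\lambda=1/|m_\zeta(Z)|$, step 1 gives
\begin{equation}\label{ratio}
|h_\zeta(x)/h_\zeta(z)|\le K_\lambda e^{\zeta(z-x)},\qquad x\le z\le Z .
\end{equation}
Therefore
\begin{equation}\label{Qn}
\|Q_\lambda\|_\beta\le\frac{K_\lambda}{\Psi(\beta)-\lambda},\qquad\beta>\Phi(\lambda).
\end{equation}
From now on we write $\zeta_1=\Phi(1)$, $h=h_{\zeta_1}$, $Q=Q_1$ and $K=K_1$. The constant $K$ depends only on the first driver and on $Z$.

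\step{3. An entire function.} Fix $x_0\in\R$, $t>0$ and $f\in C_c(D)$, and put
\[
v=T_t(x_0,\cdot)-T'_t(x_0,\cdot),\qquad w_\lambda=vR_\lambda,\qquad
\phi(s)=(T_t-T'_t)T_sf(x_0).
\]
The function $\phi$ is bounded and continuous, with Laplace transform $F(\lambda)=\int f\,dw_\lambda$. Since $\xi'\eqd\xi$,
\begin{equation}\label{vn}
\int_\R e^{-\beta x}|v|(dx)\le2e^{-\beta x_0+t\Psi(\beta)},\qquad\beta\ge0 .
\end{equation}
By Lemma~\ref{eig}, $\int h_{\Phi(\lambda)}\,dv=0$ for every $\lambda>0$. So \eqref{dec} gives $w_\lambda=-vQ_\lambda$ on $D$. By \eqref{Qn} and \eqref{vn}, $\|w_\lambda\|_\beta$ is finite for all $\beta$.

Let $\lambda>1$. As $\E_xe^{-\zeta_1X_s}=e^{-\zeta_1x+s}$, the function $h$ is $|w_\lambda|$-integrable on $\R$, and $\int h\,dw_\lambda=(\lambda-1)^{-1}\int h\,dv=0$. So \eqref{dec} also gives $w_\lambda R_1=-w_\lambda Q$ on $D$. The resolvent identity $w_1-w_\lambda=(\lambda-1)w_\lambda R_1$ becomes
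\[
w_\lambda=-vQ+(\lambda-1)\,w_\lambda Q\qquad\text{on }D .
\]
Since $\|Q\|_\beta\to0$ as $\beta\to\infty$, we may iterate this equation. We obtain $w_\lambda=w^{(\lambda-1)}$ on $D$, where
\[
w^{(p)}:=-\sum_{k\ge0}p^k\,vQ^{k+1}.
\]
This series converges for all $p\in\C$ in each norm $\|\cdot\|_\beta$. Thus $F$ extends to an entire function, and for all $\beta\ge0$,
\begin{equation}\label{Fb}
|F(1+p)|\le\|f\|_\infty\,e^{\beta Z}\,\|w^{(p)}\|_\beta .
\end{equation}
Take $\beta=\Phi(1+2K(1+|p|))$. Then $\|Q\|_\beta\le1/(2+2|p|)$ by \eqref{Qn}, so $\|w^{(p)}\|_\beta\le\|v\|_\beta$ and
\[
|F(1+p)|\le2\|f\|_\infty\exp\bigl\{\beta(Z-x_0)+t+2Kt(1+|p|)\bigr\}.
\]
As $|p|\to\infty$ we have $\beta=O(|p|)$, so $F$ is of exponential type. If $c=\infty$, then $\beta=o(|p|)$, and hence
\begin{equation}\label{type}
\limsup_{p\to+\infty}p^{-1}\log|F(-p)|\le2Kt .
\end{equation}

\step{4. The bound \eqref{type} for $c<\infty$.} Let $\bar\xi_s=\sup_{r\le s}\xi_r$. Write $Q=Q^0+Q^1$, where $Q^0$ is the part of \eqref{Q} that comes from the times $s$ with $\xi_s=\bar\xi_s$. By Lemma~\ref{sup}, Lebesgue measure on these times is $c^{-1}d\bar\xi_s$. The substitution $s=\tau_z$ and \eqref{hit} give
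\[
Q^0(x,dz)=\frac{h(x)}{c\,h(z)}\,\one\{x<z<Z\}\,dz .
\]
By the same substitution and \eqref{fp}, the contribution of these times to \eqref{occ} with $\lambda=1$ has the same numerator, and the denominator $c(\beta-\zeta_1)$. Hence
\[
\|Q^1\|_\beta\le K\Bigl(\frac1{\Psi(\beta)-1}-\frac1{c(\beta-\zeta_1)}\Bigr)=o(1/\beta),\qquad\beta\to\infty .
\]
For $p>0$ put $\widetilde Q(x,dz)=e^{-p(z-x)/c}Q^0(x,dz)$. Direct integration gives $pQ^0\widetilde Q=Q^0-\widetilde Q$, that is, $(1+pQ^0)(1-p\widetilde Q)=1$. By \eqref{ratio}, $\|p\widetilde Q\|_\beta\le K$ for $\beta>\zeta_1$. The measure $w=w^{(-p)}$ solves $w(1+pQ^0)=-vQ-p\,wQ^1$, so
\[
\|w\|_\beta\le(1+K)\bigl(\|Q\|_\beta\|v\|_\beta+p\|Q^1\|_\beta\|w\|_\beta\bigr).
\]
Fix $\delta>0$ and take $\beta=\delta p$. For large $p$ we get $\|w\|_\beta\le\|v\|_\beta$. By \eqref{vn}, \eqref{Fb} and $\Psi(\beta)\le c\beta$,
\[
|F(1-p)|\le2\|f\|_\infty\exp\bigl\{\delta p\,(|Z-x_0|+ct)\bigr\}.
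\]
Since $\delta$ is arbitrary, \eqref{type} holds in this case too.

\step{5. Conclusion.} By \eqref{type} and Lemma~\ref{PW}, $\phi(s)=0$ for $s\ge2Kt$. As $x_0$ and $t$ were arbitrary,
\[
T'_tT_sf=T_{t+s}f\quad\text{on }\R,\qquad t>0,\quad s\ge2Kt .
\]
Given $r,s>0$, choose an integer $k$ with $2Kr/k\le s$. Applying the last identity $k$ times with $t=r/k$ gives $T'_rT_sf=T_{r+s}f$. Letting $s\downarrow0$, we find $T'_rf=T_rf$. Since $Z$ was arbitrary, this holds for all $f\in C_c(\R)$, and so $\mu'_r=\mu_r$.
\end{proof}

\begin{prop}\label{sub}
Let $\xi$ satisfy (B3), and let $\E\log^+|L_1|<\infty$. Then every driver with $\mu'_\Delta=\mu_\Delta$ has $\mu'_t=\mu_t$ for all $t$.
\end{prop}

\begin{proof}
Fix $Z\in\R$ and put $\cH=L^2(-\infty,Z)$. Since $\xi$ and $\xi'$ are subordinators, $T_t$ and $T'_t$ act on $\cH$ as strongly continuous contraction semigroups. For every $s>0$, the value $\zeta=-s$ is admissible and $h_{-s}$ is a non-zero element of $\cH$. We show that these functions span a dense subspace. By Lemma~\ref{eig} this gives $T_t=T'_t$ on $\cH$. The proposition follows, because $Z$ is arbitrary and $T_tf$, $T_t'f$ are continuous for $f\in C_c(\R)$.

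\step{1. Comparison with a stable subordinator.} Let $\cA$ be the generator of $(T_t)$ on $\cH$. Let $\xi^0$ be the subordinator with Laplace exponent $cs^\alpha$, and let $\cA_0$ be the generator of $f\mapsto\E f(\cdot-\xi^0_t)$ on $\cH$. On $L^2(\R)$, the latter semigroup is generated by the Fourier multiplier $-c(\ii v)^\alpha$, whose domain is the Sobolev space $H^\alpha(\R)$. Restriction to $(-\infty,Z)$ intertwines the two semigroups and their resolvents. So the domain of $\cA_0$ consists of the restrictions of functions in $H^\alpha(\R)$.

For $f\in C_c^\infty(\R)$, It\^o's formula shows that the restriction of $f$ lies in the domain of $\cA$, with
\begin{equation}\label{gen}
\cA f(x)=\cL f(x)+\chi(e^x)f(x)+\int\bigl(e^{\ii e^xb}-1\bigr)\bigl(f(x-y)-f(x)\bigr)\,\nu(dy,db).
\end{equation}
Here $\cL$ is the multiplier $-\psi(\ii v)$, and $\chi(u)=\log\E e^{\ii uL_1}$ is bounded on $[0,e^Z]$. By (B3) and the continuity theorem for Laplace transforms, $t^{-1/\alpha}\xi_t\to\xi_1^0$ in law as $t\downarrow0$. The characteristic exponents then converge, which means that
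\[
\psi(\ii v)=c(\ii v)^\alpha+o(|v|^\alpha),\qquad|v|\to\infty .
\]
By the Minkowski and Cauchy--Schwarz inequalities, the $\cH$-norm of the integral in \eqref{gen} is at most a constant times
\[
\Bigl(\int(1\wedge b^2)\,d\nu\Bigr)^{1/2}\Bigl(\int\|f(\cdot-y)-f\|_{L^2(\R)}^2\,\nu_\xi(dy)\Bigr)^{1/2}\le C\|f\|_{H^{\alpha/2}(\R)},
\]
because $\int|e^{-\ii vy}-1|^2\nu_\xi(dy)=2\Ree\psi(\ii v)$. Consequently $\cB=\cA-\cA_0$ satisfies, for every $\delta>0$,
\begin{equation}\label{rel}
\|\cB f\|_\cH\le\delta\|f\|_{H^\alpha(\R)}+C_\delta\|f\|_{L^2(\R)} .
\end{equation}
Since $\cA$ is closed, its domain contains that of $\cA_0$, and \eqref{rel} holds for all $f\in H^\alpha(\R)$.

\step{2. A right inverse.} Let $\Sigma$ be a closed sector with vertex $0$ that meets the two rays $\arg\lambda=\pi\pm\alpha\pi/2$ only at $0$. On $\Sigma$ we have $|\lambda+c(\ii v)^\alpha|\ge c_\Sigma(|\lambda|+|v|^\alpha)$ for all real $v$, with $c_\Sigma>0$. For $\lambda\in\Sigma\setminus\{0\}$, define $G_\lambda$ on $\cH$ by extending a function by zero, applying the multiplier $(\lambda+c(\ii v)^\alpha)^{-1}$, and restricting again. Then $(\lambda-\cA_0)G_\lambda=1$ and $\|G_\lambda\|\le C/|\lambda|$. By \eqref{rel}, $\|\cB G_\lambda\|\to0$ as $\lambda\to\infty$ in $\Sigma$. So for $\lambda\in\Sigma$ of large modulus, the operator
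\[
S_\lambda=G_\lambda(1-\cB G_\lambda)^{-1}
\]
depends holomorphically on $\lambda$, has norm $O(1/|\lambda|)$, and satisfies $(\lambda-\cA)S_\lambda=1$. For large $\lambda>0$ it must be the resolvent of $\cA$. In particular, $\cA$ and $\cA_0$ have the same domain.

\step{3. The eigenspaces.} Let $\lambda=-\psi(s)$ with $s$ so large that $\|\cB G_\lambda\|<1$. The map $g\mapsto g-G_\lambda\cB g$ sends $\ker(\lambda-\cA)$ into $\ker(\lambda-\cA_0)$. It is injective: if $g=G_\lambda\cB g$, then $\cB g=\cB G_\lambda\cB g$, so $\cB g=0$ and $g=0$. By Lemma~\ref{ker}, $\ker(\lambda-\cA)$ has dimension at most one. By Lemma~\ref{eig}, it is spanned by $h_{-s}$.

\step{4. Completeness.} Let $g\in\cH$ be orthogonal to all $h_{-s}$, and let $f$ be continuous with compact support in some interval $(Z-\ell,Z)$. As an element of $\cH$, $T_tf$ vanishes outside this interval, and for all $s>0$,
\[
|T_tf|\le\|f\|_\infty\PP\{\xi_t\le\ell\}\le\|f\|_\infty e^{s\ell-t\psi(s)} .
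\]
Hence $r_\lambda=\int_0^\infty e^{-\lambda t}T_tf\,dt$ is an entire $\cH$-valued function with $(\lambda-\cA)r_\lambda=f$. Choosing $s$ with $\psi(s)=|\lambda|+1$ shows that its order is at most $1/\alpha$. Put $F(\lambda)=\langle r_\lambda,g\rangle$.

For large positive $\lambda$ we have $r_\lambda=S_\lambda f$. For large negative $\lambda$, step 3 shows that $r_\lambda-S_\lambda f$ is a multiple of some $h_{-s}$. In both cases $F(\lambda)=\langle S_\lambda f,g\rangle$. By the identity theorem, this formula holds for large $|\lambda|$ in every sector $\Sigma$ as above that contains a real half-axis. Thus $F(\lambda)=O(1/|\lambda|)$ outside two arbitrarily thin sectors around the exceptional rays. Since $F$ has finite order, the Phragm\'en--Lindel\"of principle shows that it is bounded in these two sectors as well. By Liouville's theorem, $F=0$. Finally, $\langle f,g\rangle=\lim_{\lambda\to+\infty}\lambda F(\lambda)=0$. As $f$ was arbitrary, $g=0$.
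\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{thm1}, it suffices to show that $\mu'_\Delta=\mu_\Delta$ implies $\mu'_t=\mu_t$ for all $t$. Under (B3) this is Proposition~\ref{sub}. Under (B1) it is Proposition~\ref{neg}, whose hypotheses follow from (A1) because $y\le0$ on the support of $\nu$.

Assume (B2). By \eqref{GOU}, the inverse of $(A_t,B_t)$ in $G$ is $(e^{\xi_t},-\int_0^te^{\xi_{s-}}d\eta_s)$. By \eqref{rev}, the image of $(\mu_t)$ under inversion is therefore the semigroup of the driver $(-\xi,-\eta)$, and likewise for $(\mu_t')$. The process $-\xi$ has no positive jumps and is not non-increasing. The new driver has the jumps $(-y,-e^yb)$, so for it \eqref{logm} reads
\[
\int_{e^y|b|>1}e^{-\zeta y}\,(y+\log|b|)\,\nu(dy,db)<\infty .
\]
This holds by (A1), since $y\ge0$ on the support of $\nu$ and the domain of integration has finite $\nu$-measure. Proposition~\ref{neg} shows that the inverted semigroups coincide, and hence so do the original ones.
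\end{proof}

\subsection{Aliasing}

The next result shows that the conclusion of Theorem~\ref{main} fails for every $\xi$ in two large classes.

\begin{thm}\label{alias}
Let $\xi$ be a L\'evy process with $0<\E\xi_1<\infty$ that satisfies (C1) or (C2), and let $\Delta>0$. There are drivers $(\xi^\theta,L^\theta)$, $\theta\in[0,1]$, satisfying (A1) and (A2), with $\xi^\theta\eqd\xi$ and $L^\theta$ compound Poisson, such that
\begin{enumerate}
\item the law of the stationary sequence $(V^\theta_{k\Delta})_{k\ge0}$ does not depend on $\theta$;
\item for every $t>0$ that is not a multiple of $\Delta$, the laws of $(V_0^\theta,V_t^\theta)$ are pairwise different.
\end{enumerate}
If $\E e^{-p\xi_1}<\infty$ for a given $p>0$, one can also arrange that $\E|L_1^\theta|^p<\infty$.
\end{thm}

As with matrix logarithms, the cause is a pair of eigenvalues that differ by $2\pi\ii/\Delta$. The task is to create such a pair while keeping the L\'evy measure positive and the law of $\xi$ fixed.

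\begin{proof}
\textbf{1. The mechanism.} Put $\omega=2\pi/\Delta$. For a finite signed measure $\rho$ on $\R^2$, define a bounded operator on $C_0(\R)$ by
\[
J_\rho f(x)=\int\exp(\ii e^xb)f(x-y)\,\rho(dy,db).
\]
Our drivers will be sums of a L\'evy process $(\tilde\xi,0)$ and an independent compound Poisson process with L\'evy measure $\nu_0+\theta\nu_*$. Here $|\nu_*|\le\nu_0$, and $\nu_*$ has zero $y$-marginal. Let $\cL$ be the generator of $x-\tilde\xi$ on $C_0(\R)$, for which $C_c^\infty(\R)$ is a core, and let $\Lambda$ be the mass of $\nu_0$. Conditioning on the first jump of the compound Poisson part shows that $(T^\theta_t)$ has the generator $H+\theta N$, where
\[
H=\cL+J_{\nu_0}-\Lambda,\qquad N=J_{\nu_*}.
\]
We shall arrange that $N\ne0$, that $N$ maps into the domain of $H$, and that
\begin{equation}\label{alg}
HN=(\ii\omega-\Lambda)N,\qquad NH=-\Lambda N,\qquad N^2=0 .
\end{equation}
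Then $T_s^0N=e^{(\ii\omega-\Lambda)s}N$ and $NT^\theta_s=e^{-\Lambda s}N$. Duhamel's formula gives
\begin{equation}\label{duh}
T^\theta_t-T^0_t=\theta\int_0^tT_s^0NT_{t-s}^\theta\,ds=\theta e^{-\Lambda t}\,\frac{e^{\ii\omega t}-1}{\ii\omega}\,N .
\end{equation}
For $\theta>0$, this vanishes exactly when $t$ is a multiple of $\Delta$.

\step{2. Building blocks.} Fix an integer $m\ge1$, with $2m>p+1$ if $p$ is given. With $\sinc x=x^{-1}\sin x$, let $\kappa$ be the probability density proportional to
\[
\sinc^{2m}\Bigl(\frac b{2m}\Bigr)+\sinc^{2m}\Bigl(\frac b{2m}+\frac\pi2\Bigr).
\]
Then $\kappa(b)\asymp(1+|b|)^{-2m}$, and its characteristic function $\hat\kappa$ vanishes outside $(-1,1)$. Let $\kappa_y$ be the density with characteristic function $\hat\kappa((1\vee e^{-y})u)$. Uniformly for $y$ in a bounded set, $\kappa_y\asymp\kappa$. For a finite measure $\varrho$ on $\R$, put $\bar\varrho(dy,db)=\varrho(dy)\kappa_y(b)\,db$. Then
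\[
J_{\bar\varrho}f(x)=\int\hat\kappa\bigl(e^{x\vee(x-y)}\bigr)f(x-y)\,\varrho(dy).
\]
So $J_{\bar\varrho}f$ always vanishes on $[0,\infty)$, and $J_{\bar\varrho}f=0$ if $\supp f\subset[0,\infty)$. In both constructions there will be a bounded interval $O\subset(0,\infty)$ such that $Nf$ is supported in $O$ and depends only on $f|_O$. Hence
\begin{equation}\label{kill}
J_{\bar\varrho}N=NJ_{\bar\varrho}=0 .
\end{equation}
For complex $g\in C_c^\infty(O)$ put $g^\vee(b)=\pi^{-1}\Ree\int_0^\infty e^{-\ii ub}g(\log u)\,du$. Fourier inversion and integration by parts give
\begin{equation}\label{vee}
\int\exp(\ii e^xb)g^\vee(b)\,db=g(x),\qquad\int g^\vee(b)\,db=0,\qquad|g^\vee|\le C\|g\|_{C^{2m}}\,\kappa,
\end{equation}
where $C$ depends only on $O$ and $m$. In particular, the real measure $\rho_g=\delta_0(dy)g^\vee(b)\,db$ acts as multiplication by $g$.

\step{3. Case (C1).} Take $\tilde\xi=0$. Since $\E\xi_1>0$, the support of $\nu_\xi$ contains a point $4d>0$. Let $O=(0,12d)$. Choose a non-zero $g\in C_c^\infty(7d,9d)$ with $|g^\vee|\le\kappa$, and $q\in C_c^\infty(6d,12d)$ with $q=\ii\omega$ on $[7d,9d]$. Choose $\lambda_0$ with $|q^\vee|\le\lambda_0\kappa$, and put
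\[
\varrho=\nu_\xi+\lambda_0\delta_0,\qquad\nu_0=\bar\varrho+\rho_q,\qquad
\nu_*=\one_{(3d,5d)}(y)\,\nu_\xi(dy)\,g^\vee(b)\,db .
\]
Then $|\nu_*|\le\nu_0$ and $Nf(x)=g(x)\int_{(3d,5d)}f(x-y)\,\nu_\xi(dy)$. This function is supported in $(7d,9d)$ and depends only on the values of $f$ in $(2d,6d)$. So $qN=\ii\omega N$, $Nq=0$ and $N^2=0$. Together with \eqref{kill}, this proves \eqref{alg}.

\step{4. Case (C2).} Let $O=(0,\eps)$. For small $\tau>0$, write $\xi$ as the sum of a compound Poisson process with L\'evy measure
\[
\varrho_\tau=\one_{\{|y|>\tau\}}\nu_\xi(dy)+c_0\one_{\{|y|\le\tau\}}dy
\]
and an independent L\'evy process $\tilde\xi$. Note that $\varrho_\tau\ge c_0\,dy$ on $(-\eps,\eps)$. The jumps of $\tilde\xi$ are bounded by $\tau$, its variance is $O(1)$, and its mean is $O(1/\tau)$. Hence $\cL$ and its transpose $\cL^\top$ enlarge supports by at most $\tau$, and both satisfy
\begin{equation}\label{loc}
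|(\cL f)^{(j)}(x)|\le C\tau^{-1}\max_{i\le j+2}\ \sup_{|z-x|\le\tau}|f^{(i)}(z)| .
\end{equation}

Fix $f_1,f_2\in C_c^\infty(O)$ whose supports are disjoint intervals, which are positive inside these intervals, and which satisfy $\int f_1^2=\int f_2^2=1$. Let $\chi_0\in C_c^\infty(O)$ equal $1$ on $\supp f_1$ and $0$ on $\supp f_2$. For $i=1,2$, let $\chi_i$ be smooth and supported in the interior of $\supp f_i$. We require that $\chi_i=1$ at the points of $\supp f_i$ at distance at least $\tau$ from its ends, and that $\|\chi_i^{(j)}\|_\infty\le C_j\tau^{-j}$. Put
\[
q=\ii\omega\chi_0-\chi_1\frac{\cL f_1}{f_1}-\chi_2\frac{\cL^\top f_2}{f_2},\qquad
r_1=(1-\chi_1)\cL f_1,\qquad r_2=(1-\chi_2)\cL^\top f_2 .
\]
Then $q\in C_c^\infty(O)$, and
\begin{equation}\label{quasi}
(\cL+q)f_1=\ii\omega f_1+r_1,\qquad(\cL^\top+q)f_2=r_2 .
\end{equation}
The function $r_i$ is supported within distance $\tau$ of the ends of $\supp f_i$, where $f_i$ vanishes to infinite order. By \eqref{loc}, $\|r_i\|_{C^{2m}}\to0$ as $\tau\to0$. Also, for small $\tau$, the $r_i$ are supported in $O$ and $r_1f_2=r_2f_1=0$.

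We cancel these remainders with additional jumps. Let $k\in C_c^\infty(O\times O)$. By \eqref{vee}, the integral operator with kernel $k$ is $J_{\rho[k]}$, where
\[
\rho[k](dy,db)=\bigl(k(\cdot,\cdot-y)\bigr)^\vee(b)\,dy\,db .
\]
This measure is carried by $\{|y|<\eps\}$ and has zero $y$-marginal. Moreover, $|\rho[k]|\le\bar\varrho_\tau/2$ as soon as $\|k\|_{C^{2m}}$ is below a threshold that does not depend on $\tau$. Fix $\tau$ and $\delta>0$ so small that this applies to both of
\[
k_0(x,z)=-r_1(x)f_1(z)-f_2(x)r_2(z),\qquad k_*(x,z)=\delta f_1(x)f_2(z).
\]
Choose $\lambda_0$ with $|q^\vee|\le\lambda_0\kappa$, and put
\[
\varrho=\varrho_\tau+\lambda_0\delta_0,\qquad\nu_0=\bar\varrho+\rho_q+\rho[k_0],\qquad\nu_*=\rho[k_*].
\]
Then $|\nu_*|\le\nu_0$. The operator with kernel $k_0$ sends $f_1$ to $-r_1$, and its transpose sends $f_2$ to $-r_2$. By \eqref{quasi} and step 2,
\[
Hf_1=(\ii\omega-\Lambda)f_1,\qquad\int f_2\,Hf=-\Lambda\int f_2f .
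\]
The second identity holds for $f\in C_c^\infty(\R)$, and hence on the domain of $H$. Since $Nf=\delta f_1\int f_2f$ and $f_1f_2=0$, we obtain \eqref{alg}.

\step{5. Conclusion.} In both cases the $y$-marginal of $\nu_0+\theta\nu_*$ is $\varrho$, so $\xi^\theta\eqd\xi$. Also $\nu_0+\theta\nu_*\le2\bar\varrho$. Condition (A1) follows from
\[
\int\log^+|b|\,d\bar\varrho\le C\int(1+|y|)\,\varrho(dy)<\infty ,
\]
and the claim on moments from $\int|b|^p\,d\bar\varrho\le C\int(1\vee e^{-py})\,\varrho(dy)$. With positive probability the compound Poisson part jumps exactly once in $[0,1]$. On this event, $I_1$ has a density given $\xi^\theta$. So $\mu_1$ leaves no Dirac mass invariant, which is (A2).

By \eqref{duh}, $\mu_\Delta$ does not depend on $\theta$, and by \eqref{uniq} neither does $\pi$. This proves the first assertion. If $t$ is not a multiple of $\Delta$, then \eqref{duh} shows that the laws $\mu_t$ are pairwise different. The second assertion follows from Theorem~\ref{thm1} with step $t$.
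\end{proof}

\begin{cor}\label{cor}
Let $0<\E\xi_1<\infty$ and $\Delta>0$. Consider the property

\smallskip
{\rm(P)} every driver satisfying (A1) and (A2) whose first component has the law of $\xi$ is identifiable at step $\Delta$.
\begin{enumerate}
\item If $\xi$ is a subordinator with finite L\'evy measure, then {\rm(P)} holds if and only if its drift is positive.
\item Let $\xi$ have any drift and Gaussian part, and a L\'evy density. Suppose that on each half-line the density either vanishes identically or is asymptotic at zero to $C_\pm|y|^{-1-\alpha_\pm}$, with $C_\pm>0$ and $\alpha_\pm\in[-1,2)$. Exclude driftless subordinators with $\alpha_+=0$. Then {\rm(P)} holds if and only if $\xi$ has jumps of at most one sign and is not compound Poisson.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case, (B3) holds if the drift is positive, and (C1) holds otherwise. In the second case, jumps of both signs give (C2). If the jumps have at most one sign and $\xi$ is not a driftless subordinator, then one of (B1)--(B3) holds. A driftless subordinator has $\alpha_+<1$. It satisfies (C1) if $\alpha_+<0$. If $\alpha_+>0$, then $\psi(s)\sim C_+\alpha_+^{-1}\Gamma(1-\alpha_+)s^{\alpha_+}$, which is (B3). Now apply Theorems~\ref{main} and~\ref{alias}.
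\end{proof}

\subsection{Consistency}

\begin{thm}\label{cons}
Let the data come from a stationary model satisfying (A1) and (A2), and let $\vartheta_0$ be the law of $(\xi_1,L_1)$. Almost surely, the first marginal of $\hat\vartheta_n$ converges weakly to the law of $\xi_1$. If the driver is identifiable at step $\Delta$, in particular under any of (B1)--(B3), then $\hat\vartheta_n\to\vartheta_0$ weakly, almost surely.
\end{thm}

\begin{proof}
\textbf{1.} At $\vartheta=\vartheta_0$, the summands in the contrast are martingale differences bounded by $2$. The inequalities of Jensen and Burkholder give $\E\,C_n(\vartheta_0)^8\le Cn^{-4}$. By the Borel--Cantelli lemma, almost surely $C_n(\vartheta_0)\le n^{-1/4}$ for all large $n$. For these $n$,
\[
C_n(\hat\vartheta_n)+n^{-1/4}\pen(\hat\vartheta_n)\le n^{-1/4}\bigl(\pen(\vartheta_0)+2\bigr).
\]
So $C_n(\hat\vartheta_n)\to0$, and $\pen(\hat\vartheta_n)$ stays bounded. The sequence $(\hat\vartheta_n)$ is therefore tight, and its limit points lie in $\Theta$.

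\step{2.} The stationary chain is a factor of the i.i.d.\ sequence of affine maps that generates it, so it is ergodic. Hence, almost surely, the empirical law of the pairs $(V_{(k-1)\Delta},V_{k\Delta})$ converges weakly to the law of $(V_0,V_\Delta)$. Fix an outcome for which this and step 1 hold, and let $\hat\vartheta_n\to\vartheta$ along a subsequence. By Lemma~\ref{cont}, $\varphi_{\hat\vartheta_n}\to\varphi_\vartheta$ locally uniformly along it. By dominated convergence, $C_n(\hat\vartheta_n)$ tends to the $L^2(\gamma)$-distance between the characteristic functions of $(V_0,V_\Delta)$ and $(V_0',V'_\Delta)$, where $V'$ has the driver $\vartheta$ and $V'_0\sim\pi$. This distance is thus zero. By Theorem~\ref{thm1}, $\vartheta$ has the correct first marginal and gives the same law of the sample as $\vartheta_0$. In the identifiable case, $\vartheta=\vartheta_0$.
\end{proof}

\section{Appendix. Additional proofs}

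\begin{lem}\label{PW}
Let $\phi$ be bounded and continuous on $[0,\infty)$. Suppose that its Laplace transform extends to an entire function $F$ of exponential type, and that $\limsup_{p\to+\infty}p^{-1}\log|F(-p)|\le s_0$ for some $s_0\ge0$. Then $\phi=0$ on $[s_0,\infty)$.
\end{lem}

\begin{proof}
For $s_1>s_0$, the function $F_1(\lambda)=e^{\lambda s_1}\bigl(F(\lambda)-\int_0^{s_1}e^{-\lambda s}\phi(s)\,ds\bigr)$ is entire of exponential type and bounded on $(-\infty,1]$. It extends the Laplace transform of $\phi(s_1+\cdot)$, so it is bounded on $\Ree\lambda\ge1$ and tends to $0$ as $\lambda\to+\infty$. By the Phragm\'en--Lindel\"of principle it is bounded in the two remaining quadrants. Hence $F_1=0$, and $\phi=0$ on $[s_1,\infty)$.
\end{proof}

The following identity is classical; we include the short proof.

\begin{lem}\label{sup}
If $c>0$ and $cs-\xi_s$ is a driftless subordinator, then $\bar\xi_s=c\int_0^s\one\{\xi_r=\bar\xi_r\}\,dr$.
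\end{lem}

\begin{proof}
The path of $\bar\xi$ is Lipschitz. For almost every $r$, it is differentiable at $r$ and $\xi$ has derivative $c$ there. If $\xi_r<\bar\xi_r$, then $\bar\xi$ is constant just after $r$, so its derivative is $0$. If $\xi_r=\bar\xi_r$, then $\bar\xi-\xi$ has a minimum at $r$, so the derivative of $\bar\xi$ is $c$.
\end{proof}

\begin{lem}\label{ker}
For $\lambda<0$, the operator $\cA_0$ from the proof of Proposition~\ref{sub} satisfies $\dim\ker(\lambda-\cA_0)\le1$.
\end{lem}

\begin{proof}
The transform $g\mapsto\int_{-\infty}^Ze^{s(x-Z)}g(x)\,dx$ identifies $\cH$ with the Hardy space of the half-plane $\Ree s>0$. It turns the adjoint semigroup into multiplication by $e^{-tcs^\alpha}$. So $\lambda-\cA_0^*$ becomes multiplication by $\lambda+cs^\alpha$ on its maximal domain. This function has exactly one zero $s_0$ in the half-plane, the zero is simple, and the reciprocal is bounded outside any neighbourhood of $s_0$. Hence the range of $\lambda-\cA_0^*$ contains every element of the Hardy space that vanishes at $s_0$. The kernel of $\lambda-\cA_0$ is the orthogonal complement of this range.
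\end{proof}

\begin{lem}\label{cont}
For each $t$, the map $\vartheta\mapsto\mu_t[\vartheta]$ is weakly continuous on $\Theta$.
\end{lem}

\begin{proof}
If $\vartheta_n\to\vartheta$, the corresponding L\'evy processes converge in law in the Skorokhod space \cite[Corollary VII.3.6]{JS}. Their drift characteristics are linear in time with bounded slopes, so the sequence is predictably uniformly tight \cite[Section VI.6]{JS}. For such integrators, joint convergence in law with c\`adl\`ag integrands implies joint convergence of the stochastic integrals of the left limits \cite[Theorem VI.6.22]{JS}. Thus the processes $(e^{-\xi},I)$ converge in law. The limit has no fixed time of discontinuity, and \eqref{rev} finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BaP} M.~Barczy and G.~Pap. Gaussian measures on the affine group: uniqueness of embedding and supports. \emph{Publ. Math. Debrecen} 63, 2003.
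\bibitem{BL} A.~Behme and A.~Lindner. On exponential functionals of L\'evy processes. \emph{J. Theoret. Probab.} 28, 2015. arXiv:1301.3272.
\bibitem{BLM} A.~Behme, A.~Lindner and R.~Maller. Stationary solutions of the stochastic differential equation $dV_t=V_{t-}dU_t+dL_t$ with L\'evy noise. \emph{Stochastic Process. Appl.} 121, 2011.
\bibitem{BP13} D.~Belomestny and V.~Panov. Statistical inference for exponential functionals of L\'evy processes. arXiv:1312.4731, 2013.
\bibitem{BP15} D.~Belomestny and V.~Panov. Statistical inference for generalized Ornstein--Uhlenbeck processes. \emph{Electron. J. Stat.} 9, 2015. arXiv:1503.03381.
\bibitem{Ben} C.~Bennewitz. A proof of the local Borg--Marchenko theorem. \emph{Comm. Math. Phys.} 218, 2001.
\bibitem{BM} R.~Beran and P.~W. Millar. Minimum distance estimation in random coefficient regression models. \emph{Ann. Statist.} 22, 1994.
\bibitem{B96} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
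\bibitem{B97} J.~Bertoin. Exponential decay and ergodicity of completely asymmetric L\'evy processes in a finite interval. \emph{Ann. Appl. Probab.} 7, 1997.
\bibitem{BDM} D.~Buraczewski, E.~Damek and T.~Mikosch. \emph{Stochastic Models with Power-Law Tails}. Springer, 2016.
\bibitem{EM} K.~B. Erickson and R.~A. Maller. Generalised Ornstein--Uhlenbeck processes and the convergence of L\'evy integrals. In \emph{S\'eminaire de Probabilit\'es XXXVIII}. Springer, 2005.
\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}. American Mathematical Society, 1969.
\bibitem{GRZ} F.~Guillemin, P.~Robert and B.~Zwart. AIMD algorithms and exponential functionals. \emph{Ann. Appl. Probab.} 14, 2004.
\bibitem{HS} L.~P. Hansen and J.~A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 1995.
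\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.
\bibitem{JMV} G.~Jongbloed, F.~H. van der Meulen and A.~W. van der Vaart. Nonparametric inference for L\'evy-driven Ornstein--Uhlenbeck processes. \emph{Bernoulli} 11, 2005.
\bibitem{KLM} C.~Kl\"uppelberg, A.~Lindner and R.~Maller. A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. \emph{J. Appl. Probab.} 41, 2004.
\bibitem{N08} D.~Neuenschwander. Uniqueness of embedding into a Gaussian semigroup and a Poisson semigroup with determinate jump law on a simply connected nilpotent Lie group. \emph{J. Theoret. Probab.} 21, 2008.
\bibitem{N13} D.~Neuenschwander. Uniqueness of the embedding continuous convolution semigroup of a Gaussian probability measure on the affine group and an application in mathematical finance. \emph{Monatsh. Math.} 171, 2013.
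\bibitem{NR} M.~H. Neumann and M.~Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 2009.
\bibitem{Phillips} P.~C.~B. Phillips. The problem of identification in finite parameter continuous time models. \emph{J. Econometrics} 1, 1973.
\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{Speakman} J.~M.~O. Speakman. Two Markov chains with a common skeleton. \emph{Z. Wahrsch. Verw. Gebiete} 7, 1967.
\end{thebibliography}

\end{document}
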